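\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\seeapp}[1]{\par\noindent\textbf{Proof.} See Appendix~\ref{#1}.}
\allowdisplaybreaks

\begin{document}
\title{Private Decentralized Optimization against Omniscient Byzantine Agents: Impossibility and a Square-Root Tolerance Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Models of unsafe multiagent systems contain both eavesdroppers and omniscient Byzantine agents. A Byzantine agent that knows a secret can encode it in its attack, so that the responses of reliable agents disclose it. We ask whether any decentralized protocol can keep the messages of reliable agents differentially private against such attacks. On bounded-degree networks of $m$ agents, we prove that $(\epsilon,\delta)$-privacy with $\delta\ll1/m$ against a single Byzantine agent forces an error that decreases neither with $m$ nor with the number of rounds. In high dimension, this error is within a constant factor of that obtained without communication. Under $\mu$-Gaussian differential privacy against $b$ Byzantine agents in dimension $n$, communication reduces the error by a factor of at most $\exp(O(1+m\mu^2/(nb^2)))$ on any network, for $\mu\le1$. On the complete network, suitably tuned noisy gradient descent with self-centered clipping matches this exponent for Polyak--\L{}ojasiewicz objectives, given a fixed condition number, small gradient sensitivity, and $n\ge\ln m$. In this regime the tolerable number of Byzantine agents is of order $\mu\sqrt{m/n}$.
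\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{ecentralized} optimization lets agents train a common model by exchanging messages with their neighbors. These messages may reveal private data, and some may come from Byzantine agents. The usual defense combines Gaussian noise for differential privacy (DP) with a resilient aggregation rule.

Hu et al.\ in \cite{Hu} describe such an unsafe system with three kinds of adversaries: honest-but-curious agents, external eavesdroppers, and omniscient Byzantine agents. In this model, one adversary already knows what the others are trying to learn. This suggests a question: \emph{can reliable agents collaborate without being made to pass that knowledge on?}

\begin{table*}[t]
\centering
\caption{Scope of the closest results.}\label{tab}
\begin{tabular}{lllll}
\toprule
References & Structure & Attack may encode the secret & Lower bound & Conclusion\\
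\midrule
\cite{Hu,Ye} & decentralized & no & no & convergence of noisy resilient gradient methods\\
\cite{Allouah} & server & no & yes & a constant Byzantine fraction is tolerable\\
\cite{Nozari} & decentralized & no Byzantine agents & yes & exact private averaging is impossible\\
This paper & decentralized & yes & yes & error floor at bounded degree; threshold $\mu\sqrt{m/n}$\\
\bottomrule
\end{tabular}
\end{table*}

\subsection{Literature Review}
He et al.\ in \cite{He} introduced self-centered clipping (SCC), and Gaucher et al.\ in \cite{Gaucher} obtained near-optimal breakdown points for robust gossip. Ye et al.\ in \cite{Ye} combined such rules with Gaussian noise for strongly convex problems. The algorithm \textit{DP-SCC-PL} of \cite{Hu} treats the Polyak--\L{}ojasiewicz (P-\L) condition. With a server, Allouah et al.\ in \cite{Allouah} characterized the trade-off between privacy, robustness, and utility, and Islamov et al.\ in \cite{Islamov} obtained guarantees under weaker assumptions. These privacy analyses compare adjacent data sets while holding the incoming messages fixed. They do not account for a secret carried by the Byzantine messages themselves.

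Among other lower bounds, Nozari et al.\ in \cite{Nozari} ruled out exact private average consensus, although the attainable error still vanishes as the network grows. Recent work \cite{Checked} shows that privacy and Byzantine costs add for a central mechanism.

Leakage through corrupted participants is known in other settings. Costa et al.\ in \cite{Costa} built covert channels in federated learning, and Pasquini et al.\ in \cite{Pasquini} gave active privacy attacks on decentralized learning. Cryptographers study related threats through collusion-free protocols \cite{Lepinski}, reverse firewalls \cite{Mironov}, and security with friends and foes \cite{Alon}. To our knowledge, no earlier work bounds the optimization error that preventing such leakage imposes on all decentralized protocols.

\subsection{Motivation and Challenge}
A reliable agent does not know which of its neighbors is Byzantine, so it must respond only weakly to each of them. It is tempting to conclude by group privacy that it responds weakly to all of them together. That inference is not valid, because privacy is required only when few agents misbehave. An agent that copies the majority of many identical messages ignores any single neighbor and still relays information perfectly. A lower bound must show that a private protocol can never build up such redundancy, however many rounds it uses.

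\subsection{Statement of Contribution}
\begin{enumerate}
\item We prove an error floor for $(\epsilon,\delta)$-private protocols on bounded-degree networks, with one Byzantine agent and any number of rounds (Theorem~\ref{T1}). For $\delta=0$ the bound applies to every network. A floor independent of $m$ remains even if the final models are never transmitted (Corollary~\ref{C1}).
\item Under Gaussian DP, we show that an average agent's messages carry only $O(\mu^2(1+m/b^2))$ nats about the entire rest of the network. This yields an error bound on every topology (Theorem~\ref{T2}).
\item We tune \textit{DP-SCC-PL} so that it is private in this stronger sense and matches the exponent of Theorem~\ref{T2} on the complete network (Theorem~\ref{T3} and Corollary~\ref{C2}).
\end{enumerate}
Table~\ref{tab} compares these results with earlier work.

\subsection{Organization}
Section~\ref{S2} gives the model. Section~\ref{S3} explains the leak and presents the tuned algorithm. Section~\ref{S4} states the results, and Section~\ref{S5} concludes. All proofs are in Section~\ref{S6}.

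\section{Preliminaries}\label{S2}
\subsection{Basic Notation}
We write $\|\cdot\|$ for the Euclidean norm, $[u]_+:=\max\{u,0\}$, and $\Phi$ for the standard normal distribution function. The clipping operator is $\mathrm{Clip}(x,\tau):=x\min\{1,\tau/\|x\|\}$, with $\mathrm{Clip}(0,\tau):=0$.

\subsection{System Model and Adversary Definition}
The network is an undirected graph on a set $\V$ of $m\ge2$ agents, with neighborhoods $\N_i$ and maximum degree $D\ge1$. An unknown set $\B$ of at most $b$ agents is Byzantine, where $1\le b<m$. The others form the reliable set $\R$. Each reliable agent $i$ holds a function $f_i:\mathbb{R}^n\to\mathbb{R}$.

A \emph{protocol} runs for an arbitrary finite number $T$ of rounds. In each round, a reliable agent sends one random message to all its neighbors. The message may contain a separate part for each of them. Its conditional law depends on $f_i$ and on the messages that the agent has sent and received in earlier rounds. Given the past, agents draw their messages independently. Private coins, samples, and internal states are included by integrating them out.

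We assume that message spaces are standard Borel and that these conditional laws have finite, jointly measurable densities with respect to fixed $\sigma$-finite measures. This covers all protocols that send bit strings or add Gaussian noise to their messages. The \emph{published model} $z_i$ of agent $i$ is a function of the messages it has sent, such as its last transmitted iterate.

The adversaries are as follows.
\begin{enumerate}
\item \emph{Byzantine agents} collude and may send different messages to different neighbors. Their strategy may depend on the function set $F:=(f_i)_{i\in\R}$, on their own coins, and on all reliable messages up to and including the current round.
\item The \emph{eavesdropper} sees the \emph{reliable transcript}, that is, all messages sent by reliable agents. It does not see Byzantine messages.
\end{enumerate}

Fix $\Delta>0$. Two function sets are \emph{adjacent} if they differ at exactly one reliable agent, whose two gradients are everywhere within distance $\Delta$.

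\begin{definition}(Privacy against omniscient agents)\label{D1}
Let $P_F$ denote the law of the reliable transcript. A protocol is $(\epsilon,\delta)$-private if
\[
P_F(E)\le e^\epsilon P_{\tilde F}(E)+\delta
\]
for every $\B$ with $|\B|\le b$, every Byzantine strategy, all adjacent $F,\tilde F$, and every event $E$. It is $\mu$-Gaussian private if instead
\[
P_F(E)\le\Phi\big(\Phi^{-1}(P_{\tilde F}(E))+\mu\big).
\]
\end{definition}

\begin{remark}
If the eavesdropper saw Byzantine messages, the secret could simply be written in them. Hiding those messages favors the protocol and strengthens our lower bounds.
\end{remark}

We use two facts on Gaussian DP from \cite{Dong}.
\begin{itemize}
\item[(G1)] If $P,Q$ satisfy the $\mu$-Gaussian inequality in both directions, then $\E_P(dP/dQ)^a\le e^{a(a+1)\mu^2/2}$ for all $a>0$.
\item[(G2)] Suppose that, given the past, the $k$-th block of a sequence is Gaussian with covariance $s_k^2\mathbf I$ under both laws, with means at distance at most $\mu_ks_k$. Then the two laws satisfy the Gaussian inequality with $\mu^2=\sum_k\mu_k^2$.
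\end{itemize}

\subsection{Problem Formulation}
The reliable agents minimize $f:=|\R|^{-1}\sum_{i\in\R}f_i$, whose infimum $f^*$ is finite.

\begin{assumption}(Smoothness, heterogeneity, and P-\L{} condition)\label{A1}
There are $0<\nu\le L$ and $\zeta>0$ such that each $\nabla f_i$ is $L$-Lipschitz and, for all $x$ and $i\in\R$,
\[
\|\nabla f_i(x)-\nabla f(x)\|\le\zeta,\qquad \|\nabla f(x)\|^2\ge2\nu(f(x)-f^*).
\]
\end{assumption}

A protocol has \emph{error} $\mathcal E$ on a class of function sets if, for every member of the class and every attack,
\begin{equation}\label{err}
\frac1{|\R|}\sum_{i\in\R}\big(f(z_i)-f^*\big)\le\mathcal E
\end{equation}
with probability at least $0.99$.

Our lower bounds need privacy and accuracy only on the class $\mathcal Q$ of function sets
\[
f_i(x)=\tfrac\nu2\|x-c_i\|^2,\qquad \|c_i\|\le\zeta/(2\nu),
\]
which satisfy Assumption~\ref{A1}. They need accuracy only when $\B=\emptyset$.

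\begin{remark}
On $\mathcal Q$, the left side of \eqref{err} is the optimal gap of the average model plus $\nu/2$ times the mean squared disagreement. It thus combines the two performance measures of \cite{Hu}. An error below $\zeta^2/\nu$ requires no communication, since every agent can output the origin.
\end{remark}

\subsection{Problem Reformulation}\label{S24}
We measure how much an agent uses its neighbors by comparing two runs. Fix $F^0,F^1\in\mathcal Q$, each defined on all of $\V$. Let $P$ be the joint law of two independent attack-free runs on these function sets. Write $(i,r)$ for the copy of agent $i$ in run $r\in\{0,1\}$, and put $\bar r:=1-r$.

Reveal the first round of run $0$, then the first round of run $1$, then the second round of run $0$, and so on. Let $t\in\{0,\dots,2T\}$ count these steps.

For $i\in A\subseteq\V$, let $p^r_{i,t}(A)$ be the product of the conditional densities of the revealed messages of $(i,r)$, evaluated with the following inputs: the messages of run $r$ from neighbors in $A$, and those of run $\bar r$ from neighbors outside $A$. Define
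\begin{equation}\label{d}
d^r_{i,t}(A):=\ln\frac{p^r_{i,t}(\V)}{p^r_{i,t}(A)}\in(-\infty,\infty].
\end{equation}
This is well defined $P$-almost surely and depends on $A$ only through $A\cap\N_i$. The quantity of interest is
\[
d_i:=d^0_{i,2T}(\{i\}).
\]
It compares the true behavior of agent $i$ with its behavior when it hears only an unrelated run.

The density of $P$ at step $t$ is $\prod_{i,r}p^r_{i,t}(\V)$. Replacing some factors by factors $p^r_{i,t}(A)$, with possibly different sets $A$, gives another probability density. It describes a system in which those copies are \emph{rewired} to different senders. If $Q$ is such a law and $\Lambda_t$ is the sum of the corresponding terms \eqref{d}, then
\begin{equation}\label{change}
P(E\cap\{\Lambda_t\le h\})\le e^hQ(E)
\end{equation}
for every event $E$ determined at step $t$. Moreover, $\E\Lambda_t\in[0,\infty]$ is the Kullback--Leibler divergence from $P$ to $Q$ at step $t$. Finally, $P(\Lambda_t<-u)\le e^{-u}$, so $\E[-\Lambda_t]_+\le1$. Unmarked expectations of these quantities are under $P$.

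\section{Algorithm Development}\label{S3}
We first explain why more noise does not repair the leak. In \textit{DP-SCC-PL}, agent $i$ transmits a noisy gradient step $y_i$ and then adds the weighted clipped differences $w_{ij}\mathrm{Clip}(y_j-y_i,\tau_i)$. Consider exact gradients, a constant step-size $\alpha<1/L$, gradient noise $N(0,\varpi^2\mathbf I)$, and an agent $i$ whose own function is not the secret one.

Let its Byzantine neighbors have total weight $\beta_i>0$. For a fixed unit vector $u$, they send $y_i+\tau_iu$ or $y_i-\tau_iu$ according to the secret. The two possible means of the next message are then at distance at least $2(1-\alpha L)\beta_i\tau_i$, against noise of standard deviation $\alpha\varpi$.

The radius analyzed in \cite{He,Hu} satisfies
\[
\beta_i\tau_i^2=\sum_{j\in\N_i\cap\R}w_{ij}\|y_i-y_j\|^2,
\]
and each squared distance has mean at least $2n\alpha^2\varpi^2$. The mean squared signal-to-noise ratio in one round is therefore at least
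\[
8(1-\alpha L)^2\,n\,\beta_i\sum_{j\in\N_i\cap\R}w_{ij},
\]
whatever the value of $\varpi$.

This suggests small weights and few rounds. Algorithm~\ref{alg} is the update of \cite{Hu} with exact gradients, a prescribed common radius, and a two-phase step-size. The first phase optimizes, and the second drives the transmitted models to consensus geometrically.

\begin{algorithm}[t]
\small
\KwIn{$K\ge1$ and a common public point $x_{i,0}=x_0$.}
Set $\bar n:=\big(\sqrt n+\sqrt{2\ln(100(m+1)(2K+1))}\big)^2$\;
Set $\varpi:=\zeta/\sqrt{\bar n}$, $\alpha_k:=2^{-[k-K]_+}/L$, $\tau_k:=8\zeta\alpha_k$\;
\For{$k=0,\dots,2K$ \textnormal{and each} $i\in\R$}{
Draw $n_{i,k}\sim N(0,\varpi^2\mathbf I)$\;
Transmit $y_{i,k}:=x_{i,k}-\alpha_k(\nabla f_i(x_{i,k})+n_{i,k})$\;
Receive $y^i_{j,k}$ from every $j\ne i$ (zero if missing)\;
$x_{i,k+1}:=y_{i,k}+\frac1m\sum_{j\ne i}\mathrm{Clip}(y^i_{j,k}-y_{i,k},\tau_k)$\;
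}
\KwOut{$z_i:=y_{i,2K}$.}
\caption{Tuned \textit{DP-SCC-PL} on the complete network.}\label{alg}
\end{algorithm}

\section{Theoretical Analysis}\label{S4}
\subsection{Sketch of the Proof}
Let some agents come from run $0$ and the others from run $1$. After rewiring, they form a legitimate execution in which a few Byzantine agents simulate all remaining copies. Privacy then limits the effect of switching those few agents from one run to the other.

Transferring this limit back to $P$ has a cost, which is itself a sum of terms \eqref{d}. We break this circularity by induction on $t$: only one run moves at each step, so the cost due to the other is already controlled. Averaging over the order of the switches then bounds $d_i$.

Wiring copies of a system together is the idea of Fischer, Lynch, and Merritt \cite{FLM}. We make it quantitative using the product form of transcript likelihoods, a standard tool for private protocols \cite{McGregor}. The final volume argument follows the packing method \cite{Hardt,Bun}.

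\subsection{Rewiring Analysis}
Fix a run $r$, a partition $\V=A\cup B\cup C$ with $A\ne\emptyset$ and $1\le|B|\le b$, and a set $J\subseteq A$. Define
\begin{align}
\Lambda_t&:=\sum_{i\in A}d^r_{i,t}(A\cup B)+\sum_{i\in C}d^{\bar r}_{i,t}(C\cup B),\label{Lam}\\
Z_t&:=\sum_{i\in J}\ln\frac{p^r_{i,t}(A\cup B)}{p^r_{i,t}(A)}.\label{Z}
\end{align}
Throughout, $\lambda:=2\epsilon+1$ and $\varrho:=2\mu^2$.

\begin{lemma}(Rewiring inequality)\label{L1}

i) If the protocol is $(\epsilon,\delta)$-private, then for every $h$,
\[
P(\exists t:\ \Lambda_t\le h,\ Z_t>\lambda)\le4e^{h+\epsilon}\delta.
\]

ii) If it is $\mu$-Gaussian private and $\E\Lambda_t<\infty$, then
\[
\E Z_t\le\varrho+2\sqrt{\varrho\,\E\Lambda_t}.
\]
\end{lemma}
\seeapp{PL1}

\begin{lemma}(From weak dependence to error)\label{L2}
Let all centers of $F^1$ be zero. If $m^{-1}\sum_iP(d_i>h)\le1/12$ for every $F^0\in\mathcal Q$, then the error on $\mathcal Q$ satisfies
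\[
\mathcal E\ge\frac{\zeta^2}{3072\,\nu}\,e^{-2h/n}.
\]
\end{lemma}
\seeapp{PL2}

\subsection{Impossibility Analysis}
\begin{theorem}(Pure and approximate privacy)\label{T1}
Suppose that a protocol is $(\epsilon,\delta)$-private against one Byzantine agent, where
\begin{equation}\label{delta}
\delta\le\frac{e^{-6\lambda D^3}}{24\,m}.
\end{equation}
Then its error on $\mathcal Q$ satisfies
\[
\mathcal E\ge\frac{\zeta^2}{3072\,\nu}\exp\Big(-\frac{48\lambda(1+\ln D)}{n}\Big).
\]
\end{theorem}
\seeapp{PT1}

\begin{remark}
For fixed $D$ and $\epsilon$, condition \eqref{delta} holds for large $m$ whenever $\delta=o(1/m)$. The error floor depends on neither $m$ nor $T$. When $n\ge\lambda(1+\ln D)$, communication gains at most a universal constant factor. For $\delta=0$, condition \eqref{delta} holds on every network. Without Byzantine agents, releasing each center once with noise and then averaging gives error $O(1/m)$ on any connected network, for fixed $n$ and $\epsilon>0$.
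\end{remark}

\begin{corollary}(Unpublished models)\label{C1}
Under the conditions of Theorem~\ref{T1}, let $m\ge2(D+1)$. Allow $z_i$ to be any randomized function of $f_i$ and the messages that agent $i$ has sent and received, hidden from the eavesdropper. Then
\[
\mathcal E\ge\frac{\zeta^2}{12288\,\nu(D+1)^2}\exp\Big(-\frac{2\lambda D(D+1)}{n}\Big).
\]
\end{corollary}
\seeapp{PC1}

\begin{theorem}(Gaussian privacy)\label{T2}
Suppose that a protocol is $\mu$-Gaussian private against $b$ Byzantine agents, and let
\[
\Gamma:=\min\Big\{128\mu^2\Big(1+\frac{2\sqrt m}{b}\Big)^2,\ 32\mu^2D^3\Big\}.
\]
Then $m^{-1}\sum_i\E d_i\le\Gamma$ for all $F^0,F^1\in\mathcal Q$, and
\[
\mathcal E\ge\frac{\zeta^2}{3072\,\nu}\exp\Big(-\frac{24(\Gamma+1)}{n}\Big).
\]
\end{theorem}
\seeapp{PT2}

\subsection{Privacy and Convergence Analysis}
\begin{theorem}(Guarantees of Algorithm~\ref{alg})\label{T3}
For all function sets with $L$-Lipschitz gradients, Algorithm~\ref{alg} is $\mu$-Gaussian private in the sense of Definition~\ref{D1}, with
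\begin{equation}\label{mu}
\mu=\sqrt{(2K+1)\bar n}\,\Big(\frac{64b}{\sqrt m}+\frac\Delta\zeta\Big).
\end{equation}
If Assumption~\ref{A1} holds and $b\le m/24$, then under any attack, with probability at least $0.99$, every $i\in\R$ satisfies
\begin{align*}
f(z_i)-f^*\le{}&2e^{-\nu K/L}\big(f(x_0)-f^*\big)+\frac{256\,\zeta^2}{4^KL}\\
&+\frac{\zeta^2}{\nu}\Big(\frac{2048\,b^2}{m^2}+\frac4m\Big).
\end{align*}
\end{theorem}
\seeapp{PT3}

\begin{corollary}(Square-root threshold)\label{C2}
Consider the complete network with $\mu\le1$, $n\ge\ln m$, and $\Delta\le\zeta/\sqrt m$. Let $\mathcal E^*$ be the infimum of the errors of $\mu$-Gaussian private protocols on the function sets that satisfy Assumption~\ref{A1} and $f(0)-f^*\le\zeta^2/\nu$. With $\chi:=m\mu^2/(nb^2)$, there are universal constants $c_0,C_0>0$ such that
\[
c_0e^{-C_0\chi}\le\frac{\nu\,\mathcal E^*}{\zeta^2}\le C_0\Big(e^{-c_0\chi\nu/L}+\frac1m\Big).
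\]
\end{corollary}
\seeapp{PC2}

\begin{remark}
For fixed $L/\nu$, the normalized error tends to zero if and only if $b=o(\mu\sqrt{m/n})$. The lower bound holds on every network and for all $n\ge1$ and $\Delta>0$. In particular, no constant Byzantine fraction is tolerable. If the model has more coordinates than the network has agents, one Byzantine agent already limits the gain from communication to a constant factor.
\end{remark}

\section{Conclusion}\label{S5}
We showed that privacy against omniscient Byzantine agents restricts how much reliable agents can learn from each other. It imposes an error floor on bounded-degree networks. Under Gaussian DP it also imposes a square-root limit on the number of Byzantine agents, which tuned self-centered clipping attains on the complete network.

The results are information-theoretic and do not cover computational security or secret channels. We have not optimized the constants or the dependence on $D$ and $L/\nu$. The optimal tolerance under $(\epsilon,\delta)$-privacy on dense networks, with $\delta$ larger than \eqref{delta} allows, remains open.

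\section{Appendix}\label{S6}
\subsection{Proof of Lemma~\ref{L1}}\label{PL1}
\emph{Any two attacks are hard to distinguish.} Fix a function set $F\in\mathcal Q$ and two attacks $\sigma,\sigma'$. Choose an adjacent $\tilde F\in\mathcal Q$. Apply Definition~\ref{D1} to the strategy that always plays $\sigma$, and to the strategy that plays $\sigma'$ on $F$ and $\sigma$ on $\tilde F$. Chaining the two inequalities gives
\begin{equation}\label{two}
P_{F,\sigma}(E)\le e^{2\epsilon}P_{F,\sigma'}(E)+(1+e^\epsilon)\delta.
\end{equation}
In the Gaussian case, the same argument gives the $2\mu$-Gaussian inequality in both directions.

\emph{The rewired system is an attacked execution.} Let $Q$ be the rewired law corresponding to \eqref{Lam}. Call the copies $(i,r)$, $i\in A$, and $(i,\bar r)$, $i\in C$, \emph{real}. Under $Q$, each real copy hears the real copy of every neighbor in $A\cup C$. From a neighbor $j\in B$, the real copies in $A$ hear $(j,r)$ and those in $C$ hear $(j,\bar r)$.

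The real copies therefore execute the protocol with Byzantine set $B$, on a function set in $\mathcal Q$. The Byzantine agents simulate all other copies, using the reliable transcript and an independent random tape $\omega$. For fixed $\omega$, this is a deterministic attack $\sigma_\omega$.

Let $\sigma'_\omega$ run the same simulation, but deliver to the agents in $J$ the messages of $(j,\bar r)$ instead of $(j,r)$, for each $j\in B$. Denote the two laws of the reliable transcript by $Q_\omega$ and $Q'_\omega$. The simulated messages are the same functions of this transcript under both attacks. Only the factors of the agents in $J$ differ, so the likelihood ratio at step $t$ is $e^{Z_t}$.

\emph{Part i).} Let $E_\omega:=\{\exists t:Z_t>\lambda\}$. Splitting by the first such $t$ gives $Q'_\omega(E_\omega)\le e^{-\lambda}Q_\omega(E_\omega)$. By \eqref{two},
\[
Q_\omega(E_\omega)\le e^{-1}Q_\omega(E_\omega)+2e^\epsilon\delta.
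\]
Hence $Q(\exists t:Z_t>\lambda)\le4e^\epsilon\delta$. Now split the event in the lemma by the first step at which it occurs. Apply \eqref{change} to each of these disjoint pieces and sum.

\emph{Part ii).} Applying (G1) for each $\omega$ gives $\E_Qe^{aZ_t}\le e^{\varrho a(a+1)}$. Since $\E\Lambda_t<\infty$, every term in \eqref{Lam} is integrable. Thus
\[
Z_t=\sum_{i\in J}\big(d^r_{i,t}(A)-d^r_{i,t}(A\cup B)\big)
\]
has an integrable negative part. The variational inequality $\E_PX\le\mathrm{KL}(P\|Q)+\ln\E_Qe^X$ \cite{BLM} yields
\[
a\,\E Z_t\le\E\Lambda_t+\varrho a(a+1).
\]
Divide by $a$ and minimize over $a>0$.

\subsection{Proof of Lemma~\ref{L2}}\label{PL2}
Fix $S\subset\V$ with $|S|=\lceil m/2\rceil$. Draw $\theta$ uniformly from the ball of radius $a:=\zeta/(2\nu)$ about the origin. In $F^0$, set $c_i=\theta$ on $S$ and $c_i=0$ elsewhere. The minimizer is $x^*=\beta\theta$, where $\beta:=|S|/m\ge1/2$. All probabilities below are also averaged over $\theta$.

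For $i\notin S$, let $Q$ rewire $(i,0)$ to hear only run $1$. Under $Q$, the model $z_i$ is independent of $\theta$. With $R:=(a/4)e^{-h/n}$, comparing volumes gives
\[
Q(\|z_i-x^*\|\le R)\le\Big(\frac R{\beta a}\Big)^n\le\frac{e^{-h}}2.
\]
By \eqref{change}, $P(\|z_i-x^*\|>R)\ge1/2-P(d_i>h)$.

At least $m/3$ agents lie outside $S$. The expected fraction of agents with $\|z_i-x^*\|>R$ is therefore at least $1/6-1/12=1/12$. This fraction is then at least $1/24$ with probability at least $1/24$, and the same is true for some fixed $\theta$. On that event, the left side of \eqref{err} is at least $\nu R^2/48$. Since $1/24>0.01$, we obtain $\mathcal E\ge\nu R^2/48$, which is the stated bound.

\subsection{Proof of Theorem~\ref{T1}}\label{PT1}
\emph{Step 1: a good event.} Let $\N^2_v$ be the set of agents at distance one or two from $v$, so that $|\N^2_v|\le D^2$. Put $h_0:=\lambda D^2(D+1)$. Let $G$ be the event that none of the events of Lemma~\ref{L1}-i) occurs with
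\[
h=h_0,\quad B=\{v\},\quad C\subseteq\N_v^2,\quad\emptyset\ne J\subseteq\N_v\setminus C,
\]
for any $v$ and $r$. By a union bound and \eqref{delta},
\[
P(G^c)\le2m\,2^{D^2+D}\cdot4e^{h_0+\epsilon}\delta\le m\delta e^{6\lambda D^3}\le\tfrac1{24}.
\]

\emph{Step 2: every switch is cheap.} We claim that on $G$,
\begin{equation}\label{claim}
\prod_{i\in J}p^r_{i,t}(\V\setminus C)\le e^\lambda\prod_{i\in J}p^r_{i,t}\big(\V\setminus(C\cup\{v\})\big)
\end{equation}
for all $t,r,v$, all $C\not\ni v$, and all $J\subseteq\N_v\setminus C$.

First note a consequence. If \eqref{claim} holds for given $t,r$ and all sets smaller than $C$, then switching the members of $C$ one at a time gives
\begin{equation}\label{chain}
\sum_{i\in I}d^r_{i,t}(\V\setminus C)\le\lambda|C|\quad\text{whenever }I\cap C=\emptyset.
\end{equation}
If \eqref{claim} holds for all sets, taking $I=\{i\}$ and $C=\N_i\setminus A$ gives
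\begin{equation}\label{single}
d^r_{i,t}(A)\le\lambda D\quad\text{for all }A\ni i.
\end{equation}

We prove \eqref{claim} by induction on $t$. All factors equal one at $t=0$. Suppose that run $r$ moves at step $t$. The factors of run $\bar r$ do not change, so \eqref{claim} and \eqref{single} remain valid for that run.

For run $r$, use a second induction on $|C|$. Only $C\cap\N_v^2$ affects \eqref{claim}, so we may assume $C\subseteq\N_v^2$. Consider \eqref{Lam} with $B=\{v\}$. Its first sum is at most $\lambda|C|$ by \eqref{chain} and the inner induction hypothesis. Its second sum is at most $\lambda D|C|$ by \eqref{single} for run $\bar r$. Both sums vanish when $C=\emptyset$. Hence $\Lambda_t\le h_0$, and the definition of $G$ gives $Z_t\le\lambda$. This is \eqref{claim}.

\emph{Step 3: averaging.} Fix an outcome in $G$, and take $t=2T$ and $r=0$. All terms \eqref{d} are finite by \eqref{single}. For $i\in\N_v$ and $C\not\ni v$, put $C_i:=C\cap\N_i$ and
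\[
\Theta_{iv}(C):=\big[d^0_{i,t}(\V\setminus(C_i\cup\{v\}))-d^0_{i,t}(\V\setminus C_i)\big]_+.
\]
By \eqref{claim}, each $\Theta_{iv}(C)$ is at most $\lambda$. Choosing $J$ to be the set of positive terms also gives
\[
\sum_{i\in\N_v\setminus C}\Theta_{iv}(C)\le\lambda.
\]

Give the agents independent uniform labels $U_j\in[0,1]$, and let $C^v:=\{j:U_j>U_v\}$. Switching the neighbors of $i$ in decreasing order of their labels shows that
\[
[d_i]_+\le\sum_{v\in\N_i}\Theta_{iv}(C^v).
\]
Given $U_v=u$, the event $i\notin C^v$ has probability $u$ and is independent of $\Theta_{iv}(C^v)$. Taking expectations over the labels only,
\[
\sum_{i\in\N_v}\E_U\big[\Theta_{iv}(C^v)\mid U_v=u\big]\le\min\{\lambda/u,\ \lambda D\}.
\]
Integrating over $u$ and summing over $v$ yields
\[
\frac1m\sum_i[d_i]_+\le\lambda(1+\ln D)\quad\text{on }G.
\]
With $h:=24\lambda(1+\ln D)$, Markov's inequality gives $m^{-1}\sum_iP(d_i>h)\le1/24+P(G^c)\le1/12$. Lemma~\ref{L2} completes the proof.

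\subsection{Proof of Corollary~\ref{C1}}\label{PC1}
Use the prior of Appendix~\ref{PL2} with $|S|=\lfloor m/(2(D+1))\rfloor$. Then $\beta\ge1/(4(D+1))$, and for at least $m/2$ agents the set $I_i:=\N_i\cup\{i\}$ is disjoint from $S$.

For such an agent, rewire every copy $(j,0)$, $j\in I_i$, to hear only run $1$. Under the rewired law, $z_i$ is independent of $\theta$. On $G$, inequality \eqref{single} bounds the log-likelihood ratio by $h:=\lambda D(D+1)$.

Take $R:=(\beta a/2)e^{-h/n}$. The volume comparison and \eqref{change} give $P(\|z_i-x^*\|>R)\ge1/2-1/24$. The expected fraction of agents farther than $R$ from $x^*$ thus exceeds $1/12$. As before, $\mathcal E\ge\nu R^2/48$, which implies the stated bound.

\subsection{Proof of Theorem~\ref{T2}}\label{PT2}
Write $\kappa^r_{i,t}(A):=\E d^r_{i,t}(A)\in[0,\infty]$.

\emph{Step 1: finiteness.} We use induction on $t$. All values vanish at $t=0$. If run $r$ moves at step $t$, the values for run $\bar r$ remain finite. For run $r$, use downward induction on $|A|$, starting from $\kappa^r_{i,t}(\V)=0$.

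Given $A\ne\V$, choose $v\notin A$ and set $B=\{v\}$ and $J=\{i\}$. The two induction hypotheses give $\E\Lambda_t<\infty$. By Lemma~\ref{L1}-ii),
\[
\kappa^r_{i,t}(A)=\kappa^r_{i,t}(A\cup\{v\})+\E Z_t<\infty.
\]
From now on $t=2T$, and we omit it.

\emph{Step 2: dependence on $m$ and $b$.} Let $\bar\kappa^r(g)$ be the average of $\kappa_i^r(A)$ over all pairs with $|A|=g$ and $i\in A$. Then $\bar\kappa^r(m)=0$. Define
\[
s:=\max_{r}\ \max_{1\le g<m}\ \frac{m}{m-g}\,\bar\kappa^r(g)<\infty.
\]
We show that $s\le64\varrho(1+2\sqrt m/b)^2$. We may assume $s\ge\varrho$.

Fix $g<m$, and let $q:=\min\{b,m-g\}$ and $\gamma_g:=\min\{g,m-g\}$. Choose $(A,B,C)$ uniformly with sizes $(g,q,m-g-q)$, and take $J=A$. The average of $\E Z$ over this choice is $g(\bar\kappa^r(g)-\bar\kappa^r(g+q))$. The average of $\E\Lambda$ is
\begin{align*}
&g\,\bar\kappa^r(g+q)+(m-g-q)\,\bar\kappa^{\bar r}(m-g)\\
&\qquad\le\frac{2sg(m-g-q)}m\le2s\gamma_g.
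\end{align*}
Lemma~\ref{L1}-ii) and Jensen's inequality give
\begin{equation}\label{step}
\bar\kappa^r(g)-\bar\kappa^r(g+q)\le\frac{\varrho+2\sqrt{2\varrho s\gamma_g}}g\le\frac{4\sqrt{\varrho s\gamma_g}}g.
\end{equation}

Sum \eqref{step} along $g,g+b,g+2b,\dots$ until $m$ is reached. If $g\ge m/2$, there are at most $1+\gamma_g/b$ terms, each at most $8\sqrt{\varrho s\gamma_g}/m$. Hence
\[
\frac m{m-g}\bar\kappa^r(g)\le8\sqrt{\varrho s}\Big(\frac1{\sqrt{\gamma_g}}+\frac{\sqrt{\gamma_g}}b\Big).
\]
If $g<m/2$, then $m/(m-g)\le2$ and
\begin{align*}
\bar\kappa^r(g)&\le4\sqrt{\varrho s}\sum_{j\ge0:\,g+jb<m}(g+jb)^{-1/2}\\
&\le4\sqrt{\varrho s}\Big(1+\frac{2\sqrt m}b\Big).
\end{align*}
Together these give $s\le8\sqrt{\varrho s}\,(1+2\sqrt m/b)$. Since $s$ is finite, the asserted bound on $s$ follows. Therefore
\[
\frac1m\sum_i\E d_i=\bar\kappa^0(1)\le s\le128\mu^2\Big(1+\frac{2\sqrt m}b\Big)^2.
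\]

\emph{Step 3: dependence on $D$.} Let $\xi\in[0,\infty)$ be the maximum of $\E Z$ over all $r$, all partitions with $|B|=1$ and $|C|\le D$, and all $J\subseteq A$. Switching one agent at a time gives
\[
\sum_{i\in I}\kappa_i^r(\V\setminus C)\le|C|\,\xi\quad\text{if }|C|\le D,\ I\cap C=\emptyset.
\]
In particular, $\kappa^r_i(A)\le D\xi$ for all $A\ni i$. Each of these partitions thus has $\E\Lambda\le D\xi+D^2\xi\le2D^2\xi$. Lemma~\ref{L1}-ii) gives $\xi\le\varrho+2D\sqrt{2\varrho\xi}$, so $\xi\le16\varrho D^2$. Hence $\E d_i\le32\mu^2D^3$ for every $i$.

\emph{Step 4: error.} Since $\E[d_i]_+\le\E d_i+1$, Markov's inequality shows that Lemma~\ref{L2} applies with $h=12(\Gamma+1)$.

\subsection{Proof of Theorem~\ref{T3}}\label{PT3}
Let $\beta:=|\B|/m$. Denote the Byzantine contribution to $x_{i,k+1}$ by $q_{i,k}$, so that $\|q_{i,k}\|\le\beta\tau_k$. Note that $\tau_k\le2\tau_{k+1}$ and $\alpha_kL\le1$.

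\emph{Privacy.} Fix two adjacent function sets and the Byzantine coins. Given the reliable transcript through round $k$, the two values of $x_{i,k+1}$ differ only through $q_{i,k}$, and so by at most $2\beta\tau_k$. A gradient step is $2$-Lipschitz. The conditional means of $y_{i,k+1}$ therefore differ by at most
\[
4\beta\tau_k\le64\,b\,\zeta\alpha_{k+1}/m,
\]
plus $\alpha_{k+1}\Delta$ at the one agent whose function differs. In round $0$, only the term due to $\Delta$ is present.

Stack the at most $m$ reliable messages and divide by the noise standard deviation. Each round has Gaussian parameter at most $\sqrt{\bar n}(64b/\sqrt m+\Delta/\zeta)$, and (G2) gives \eqref{mu}. Averaging over the coins preserves the inequality, because $u\mapsto\Phi(\Phi^{-1}(u)+\mu)$ is concave.

\emph{Consensus.} A standard Gaussian vector in $\mathbb R^n$ has norm above $\sqrt n+u$ with probability at most $e^{-u^2/2}$ \cite{BLM}. So with probability at least $0.99$, for all $i$ and $k$,
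\[
\|n_{i,k}\|\le\zeta,\qquad\Big\|\frac1{|\R|}\sum_{j\in\R}n_{j,k}\Big\|\le\zeta\sqrt{2/m}.
\]
Work on this event. We show by induction that $\|y_{i,k}-y_{j,k}\|\le\tau_k$ for all $i,j\in\R$. At $k=0$ the distance is at most $4\alpha_0\zeta=\tau_0/2$.

If the bound holds at round $k$, no reliable message is clipped. With bars denoting averages over $\R$,
\[
x_{i,k+1}=(1-\beta)\bar y_k+\beta y_{i,k}+q_{i,k}.
\]
Thus $\|x_{i,k+1}-x_{j,k+1}\|\le3\beta\tau_k$. Since $x\mapsto x-\alpha_{k+1}\nabla f(x)$ is $2$-Lipschitz and $\beta\le1/24$,
\[
\|y_{i,k+1}-y_{j,k+1}\|\le6\beta\tau_k+4\alpha_{k+1}\zeta\le\tau_{k+1}.
\]

\emph{Convergence.} We have $\bar x_{k+1}=\bar y_k+\bar q_k=\bar x_k-\alpha_k(\nabla f(\bar x_k)+e_k)$. Disagreement contributes at most $24\beta\zeta$ to $\|e_k\|$, the Byzantine term at most $8\beta\zeta$, and the noise at most $\zeta\sqrt{2/m}$. Hence
\[
\|e_k\|\le M:=\zeta\big(32b/m+\sqrt{2/m}\big).
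\]
Smoothness and the P-\L{} condition give
\begin{align*}
f(\bar x_{k+1})-f^*&\le f(\bar x_k)-f^*-\tfrac{\alpha_k}2\|\nabla f(\bar x_k)\|^2+\tfrac{\alpha_k}2M^2\\
&\le(1-\nu\alpha_k)\big(f(\bar x_k)-f^*\big)+\tfrac{\alpha_k}2M^2.
\end{align*}
Unrolling this recursion yields
\[
f(\bar x_{2K+1})-f^*\le e^{-\nu K/L}\big(f(x_0)-f^*\big)+\frac{M^2}{2\nu}.
\]
Finally, $\|z_i-\bar x_{2K+1}\|\le2\tau_{2K}=16\zeta2^{-K}/L$. Smoothness and $\|\nabla f(x)\|^2\le2L(f(x)-f^*)$ imply
\[
f(z)-f^*\le2\big(f(x)-f^*\big)+L\|z-x\|^2
\]
for all $x,z$. Take $x=\bar x_{2K+1}$ and $z=z_i$, and use $M^2\le\zeta^2(2048b^2/m^2+4/m)$.

\subsection{Proof of Corollary~\ref{C2}}\label{PC2}
The class contains $\mathcal Q$, and $\mu\le1$ gives $\Gamma\le256+1024n\chi$. The lower bound follows from Theorem~\ref{T2}.

For the upper bound, set $x_0=0$ and $K:=\lfloor c_1\chi\rfloor$, where $c_1\le1/576$ is a small universal constant. If $K=0$, then $\chi<1/c_1$, and it suffices for every agent to publish the origin.

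Otherwise $1\le K\le\chi\le m$. As $n\ge\ln m$, we have $\bar n\le C_1n$ for a universal $C_1$. The right side of \eqref{mu} is then at most
\[
65b\sqrt{3KC_1n/m}\le65\sqrt{3C_1c_1}\,\mu\le\mu
\]
for small enough $c_1$. Also, $K\ge1$ implies $b^2\le c_1m$, so $b\le m/24$ and $b^2/m^2\le1/m$. Theorem~\ref{T3}, with $K\ge c_1\chi/2$ and $\nu\le L$, gives the upper bound.

\end{document}
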